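# Beyond de Boor-Cox: The Nearly Linear Cost of Splines in KAN

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kolmogorov-Arnold Network (KAN) evaluates B-splines of degree $k$ by the de Boor-Cox recursion, whose cost is quadratic in $k$. PowerMLP removes the recursion by writing B-splines as signed sums of powers of ReLU. However, these sums cancel severely, and the FLOPs comparison behind PowerMLP covers only one implementation of KAN. We determine how far the cost can be reduced when the knots are part of the input, as they are in that comparison. Any program that finds the $k+1$ active B-splines within a constant factor on all grids needs $\log_2 k!$ FLOPs. This is asymptotically sharp when comparisons are free. Exact evaluation takes $\Theta(k\log k)$ nonscalar operations, even for one B-spline on nearly uniform knots. Our main result is that nearly linear cost is compatible with numerical stability. On arbitrary increasing knots, all active B-splines can be computed to relative error $\epsilon$ by $O(k\log^6(k/\epsilon))$ floating-point operations with $O(\log(k/\epsilon))$-bit mantissas, barring overflow and underflow. These results are asymptotic in $k$.

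## 1 Introduction

A basic question about a network architecture is how much computation it requires. KAN (Liu et al. 2024) places a learnable spline on every edge. At a given input, $k+1$ B-splines of degree $k$ are active on an edge. They determine its output, and they are the derivatives of the spline with respect to its coefficients. The standard way to compute them is the recursion of Cox (1972) and de Boor (1972). It uses $\Theta(k^2)$ operations and adds only nonnegative terms, so every value has a small relative error.

Qiu et al. (2024) identify this recursion as the reason that KAN is slow. They expand each B-spline into $k+2$ powers of ReLU and base PowerMLP on the expansion. By their count, KAN spends $\Theta(k)$ floating-point operations (FLOPs) per parameter, while PowerMLP spends about 2.

Unfortunately, this leaves two questions open. First, counting the operations of one algorithm gives no lower bound for KAN. Second, the expansion loses the stability of the recursion. On the knots $0,1,\dots,k+1$, the B-spline at $x=k$ equals $1/k!$, whereas the first term of its expansion equals $k^k/k!$. A relative error of $k^{-k}$ in that term destroys the result. One might therefore suspect that quadratic cost is the price of stability.

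We show that $k\log k$ is a lower bound, and that a stable algorithm comes within logarithmic factors of it (Table 1). The main step replaces the $k+2$ signed terms by $O(\log^2(1/\epsilon))$ **positive** terms. The number of terms and the quadrature weights depend on neither the degree nor the knots. Each term is the imaginary part of a root of a polynomial, and we find these roots in polylogarithmic time.

| Method | Operations | Guarantee |
|---|---|---|
| de Boor-Cox | $\Theta(k^2)$ | error $\epsilon$ with $O(\log(k/\epsilon))$ bits |
| Any program (Theorem 2) | at least $\log_2k!$ | any constant factor |
| Theorem 4 | $O(k\log^2k)$ | exact, in exact arithmetic |
| Corollary 9 | $O(k\log^6(k/\epsilon))$ | error $\epsilon$ with $O(\log(k/\epsilon))$ bits |

*Table 1: Cost of the $k+1$ active B-splines on arbitrary knots. Errors are relative errors in each value.*

## 2 Related Work

**Efficient KANs.** Powers of ReLU are also used by Bayeh, Sadaoui, and Mouhoub (2026) and by Southworth et al. (2026). The latter obtain $O(G+k)$ operations per edge on $G$ intervals, plus a banded change of basis. Hoang, Gupta, and Harris (2026) exploit the local support of B-splines. Yu, Yu, and Wang (2024) and Khalid et al. (2026) count the operations of particular implementations.

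**B-spline Evaluation.** Chudy and Woźny (2023, 2024) compute all Bernstein-Bézier coefficients over a knot span in $O(k^2)$ operations. Each B-spline then costs $O(k)$, so all active ones still cost $O(k^2)$. Merin-Martinez et al. (2026) apply this approach to KAN. For Bézier curves, which have no interior knots, Potter and Duraiswami (2017) give fast algorithms based on the FFT. For arbitrary knots, we know of no earlier superlinear lower bound and no earlier subquadratic algorithm with a relative error guarantee.

**Origins of Our Tools.** (1) The lower bounds adapt the degree method of Strassen (1973) and the component counting of Ben-Or (1983). (2) The exact algorithm is a transposed product tree, as in Bostan, Lecerf, and Schost (2003). (3) The stable algorithm integrates along a path of steepest descent. Saddle-point contours are classical in statistics (Daniels 1954; Rice 1980). Closest to us, Tang (2024) uses this contour to make the integrand positive and bound central sections of a simplex. We add a quadrature rule whose relative error is uniform over all degrees, knots and points, and a fast way to evaluate it. For this we borrow comb mappings (Marchenko and Ostrovskii 1975), multipole expansions (Greengard and Rokhlin 1987), and the analysis of Newton's method by univalent functions (Smale 1981).

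## 3 Preliminaries

In this section, we fix the notation and the two measures of cost.

### 3.1 Spline Function

Knots are strictly increasing, $k\ge1$, and $\sigma_k(x)=\max(0,x)^k$. The B-spline $B_{j,k,t}$ of degree $k$ has support $[t_j,t_{j+k+1}]$. Its classical expansion, Lemma 1 of Qiu et al. (2024), is

$$B_{j,k,t}(x)=(t_{j+k+1}-t_j)\sum_{i=j}^{j+k+1}\frac{\sigma_k(x-t_i)}{\prod_{l=j,\,l\ne i}^{j+k+1}(t_l-t_i)}.\tag{1}$$

After locating $x$ in the grid by comparisons and renumbering, we have the following task.

**Definition 1 (Evaluation Problem).** Given $t_{-k}<\dots<t_{k+1}$ and $x\in(t_0,t_1)$, compute $N_i=B_{1-i,k,t}(x)$ for $1\le i\le k+1$.

Write $a_i=x-t_{1-i}$ and $b_j=t_j-x$. Both sequences are positive and increasing. For $N_{i,j}=B_{1-i,\,i+j-2,\,t}(x)$, the de Boor-Cox recursion reads

$$N_{1,1}=1,\qquad N_{i,j}=\frac{a_i}{a_i+b_{j-1}}N_{i,j-1}+\frac{b_j}{a_{i-1}+b_j}N_{i-1,j},\tag{2}$$

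where terms with an index 0 are omitted. Thus $N_i=N_{i,k+2-i}$.

### 3.2 Computing Cost

**Definition 2 (Program).** A program is a finite tree of comparisons and exact operations $+,-,\times,\div$ on the inputs and on arbitrary real constants. Its *FLOPs* are the largest number of arithmetic operations executed on an input. An operation is *nonscalar* if it multiplies two input-dependent quantities or divides by one.

As in Qiu et al. (2024), comparisons cost no FLOPs. Their count for a KAN layer, apart from the basis function, is

$$d_{in}d_{out}(9kG+13.5k^2+2G-2.5k+3).\tag{3}$$

It charges nine operations for each entry of the recursion on each edge, including the knot differences. Accordingly, each edge has its own grid in what follows, and the knots are inputs.

**Definition 3 (Floating-Point Algorithm).** With unit roundoff $u$, every arithmetic operation has relative error at most $u$. Inputs and comparisons are exact, and there is no overflow or underflow. Here we count *all* operations, including comparisons, index arithmetic and memory accesses.

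## 4 The Cost of Splines in KAN

Section 4.1 gives the sharp bound for approximate evaluation, and Section 4.2 treats exact evaluation. Sections 4.3 and 4.4 construct the stable algorithm. Section 4.5 returns to the comparison with PowerMLP. All proofs are in Appendix A, and all implied constants are absolute.

### 4.1 B-splines need $k\log_2k$ FLOPs

We first find the size of each active B-spline.

**Lemma 1 (Dominant Monomial).** For $j=k+2-i$, let

$$M_i=\prod_{l<j}\min(1,a_i/b_l)\prod_{l<i}\min(1,b_j/a_l).$$

Then $2^{-k}\le N_i/M_i\le2^k$. Moreover, fix an ordering $d_1\le\dots\le d_{2k}$ of $a_1,\dots,a_k,b_1,\dots,b_k$. Then $N_i/M_i$ is a function of the ratios $q_l=d_l/d_{l+1}$ that extends continuously to $[0,1]^{2k-1}$.

When the left knots approach $x$, the B-splines therefore behave like powers of independent variables. This forces the following bound.

**Theorem 2 (Optimal FLOPs for Approximation).** Let $K>1$, possibly depending on $k$.

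1. A program that solves $E$ independent instances of the evaluation problem, with every output within a factor $K$ on all inputs, uses at least $E\log_2k!$ nonscalar operations.
2. There is such a program with $(1+o(1))Ek\log_2k$ FLOPs as $k\to\infty$, uniformly in $K$ and $E$.

Part 2 shows that the leading constant is optimal in the FLOPs metric. Its program uses free comparisons to consult an enormous table, so it is not an efficient algorithm. Section 4.4 pays for every operation.

### 4.2 Exact evaluation takes $\Theta(k\log k)$ nonscalar operations

The lower bound above uses very uneven knots and all $k+1$ outputs. Neither is needed for exact evaluation.

**Theorem 3 (Lower Bound for a Layer).** Let $\kappa=\lfloor k/2\rfloor$. Consider a KAN layer with $E$ edges and a fixed input, in which each edge carries the single B-spline $B_{-\kappa,k,t}$ on its own knots. Suppose that a program computes the outputs exactly on a nonempty open set of knots, with $t_0<x<t_1$ on every edge. Then it uses at least

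$$E\,(\log_3\kappa!-k/2-1)$$

nonscalar operations. This is $\Omega(Ek\log k)$ for large $k$.

**Theorem 4 (Matching Algorithm).** For $k\ge2$, the evaluation problem can be solved exactly with $O(k\log^2k)$ FLOPs, of which $O(k\log k)$ are nonscalar.

This algorithm is derived from Eq. (1), and we claim no stability for it.

### 4.3 A B-spline is nearly a short sum of positive terms

Fix $j$, $k$ and $x\in(t_j,t_{j+k+1})$, and put

$$\alpha=\frac1{x-t_j}+\frac1{t_{j+k+1}-x},\qquad P(z)=\prod_{l=j}^{j+k+1}\bigl(1+\alpha(x-t_l)z\bigr).$$

The zeros $p$ of $P$ are real. The nearest zeros on the two sides of the origin bound an open interval $J$ of length 1. On $J$ we have $-(\log P)''=\sum_p(z-p)^{-2}\ge8$, so $P$ has a unique maximizer $\theta\in J$. Define

$$Q(z)=\frac{P(z)}{P(\theta)}-1,\qquad \rho=\Bigl(\tfrac12\sum_p(\theta-p)^{-2}\Bigr)^{-1/2}.$$

Let $\mathbb H$ be the open upper half-plane. However the knots cluster, one root of $Q(z)=\nu$ is well behaved.

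**Lemma 5 (Principal Root).** There is an injective holomorphic map $Z:\mathbb C\setminus(-\infty,0]\to\mathbb H$ with $Q(Z(\nu))=\nu$. With $D(\nu)=\nu|Z'(\nu)|$ for $\nu>0$, the following hold.

- (a) The point $\theta$ is at distance at least $1/(k+2)$ from both ends of $J$, and $(k+2)^{-3/2}\le\rho\le1$.
- (b) For $\nu>0$ below an absolute constant, $Z(\nu)=\theta+\rho(\mathrm i\sqrt\nu+O(\nu))$ and $D(\nu)\asymp\rho\sqrt\nu$.
- (c) For all $\nu>0$, we have $|d\log D/d\log\nu|\le5$. The open disc of radius $D(\nu)/4$ about $Z(\nu)$ lies in $\mathbb H$, and $|Q-\nu|<\nu$ on it.

Since $\operatorname{Im}Z$ is a positive harmonic function on a fixed domain, one quadrature rule serves every B-spline.

**Theorem 6 (Positive Representation).** Let $0<h\le1$, let $R$ be a positive integer, and put $\nu_m=e^{mh}$. Then

$$\frac{\alpha(t_{j+k+1}-t_j)}{\pi P(\theta)}\sum_{m=-R}^{R}\frac{h\nu_m}{(1+\nu_m)^2}\operatorname{Im}Z(\nu_m)=B_{j,k,t}(x)\Bigl(1+O\bigl(e^{-\pi^2/h}+e^{-Rh/2}\bigr)\Bigr).\tag{4}$$

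In particular, $O(\log^2(1/\epsilon))$ positive terms give relative error $\epsilon<1/2$.

### 4.4 Stable evaluation takes nearly linear time

Computing $P(z)$ directly takes $\Theta(k)$ operations, which would make the total cost quadratic again. We avoid this by preprocessing the knots.

**Lemma 7 (Fast Products).** Consider $n\ge3$ knots. Let $0<\delta<1/2$, $\Lambda=\log_2(n/\delta)$, and $u\le(\delta/n)^C$ for a sufficiently large absolute constant $C$. After $O(n\Lambda^2)$ operations on the knots alone, $P(z)$ can be computed to relative error $\delta$ in $O(\Lambda^3)$ operations. This holds for any $j,k,x$ as above and any complex $z$ with $|z-p|\ge\delta|z|$ for all zeros $p$.

We then follow the principal root from one quadrature node to the next.

**Theorem 8 (Stable Evaluation in Polylogarithmic Time).** Consider any knots $t_1<\dots<t_n$. Let $0<\epsilon<1/2$, $L=\log_2(n/\epsilon)$, and $u\le(\epsilon/n)^C$ for a sufficiently large absolute constant $C$. After $O(nL^2)$ operations on the knots, a floating-point algorithm computes any value $B_{j,k,t}(x)$ with $k\ge1$ to relative error $\epsilon$ in

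$$O\bigl(L^4+L^3\log^3(1/\epsilon)\bigr)$$

operations.

Neither the time nor the precision depends on the spacing of the knots or on how small the value is. Taking $n=2k+2$ gives our main conclusion.

**Corollary 9.** The evaluation problem can be solved to relative error $\epsilon$ in $O(k\log^6(k/\epsilon))$ floating-point operations with $O(\log(k/\epsilon))$-bit mantissas, preprocessing included. For fixed $\epsilon$, the cost is of order at most $k\log^4k$.

### 4.5 FLOPs: The Gap between KAN and PowerMLP

Qiu et al. (2024) divide the FLOPs of a KAN layer by its $d_{in}d_{out}(k+G+2)$ parameters. Eq. (3) gives a ratio of $\Theta(k)$ for every $G$. Let $r^*_{\mathrm{KAN}}$ be the smallest ratio achieved by an exact program for the spline part of the layer, on inputs in $[t_0,t_G)$. Theorems 3 and 4 give the following.

**Corollary 10.** There are constants $c,C>0$ such that, for all sufficiently large $k$ and all $G\ge1$,

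$$c\,\frac{k\log k}{k+G}\le r^*_{\mathrm{KAN}}\le C\,\frac{k\log^2k}{k+G}.$$

**For $G=O(k)$, the advantage of a wide PowerMLP layer in FLOPs per parameter therefore has order between $\log k$ and $\log^2k$.** It is unbounded for every exact implementation of KAN in this model, but much smaller than Eq. (3) suggests.

## 5 Conclusion

We determined the cost of the B-splines in KAN when the knots are inputs. Approximation takes $(1+o(1))k\log_2k$ FLOPs if comparisons are free, and exact evaluation takes $\Theta(k\log k)$ nonscalar operations. Small relative error in logarithmic precision, the main virtue of the de Boor-Cox recursion, is attainable in nearly linear time.

**Limitations and Future Work.** We ran no experiments and claim no speedup at the usual degree $k=3$. The lower bounds do not cover frozen grids with free precomputation. The exponent 6 has not been optimized, and a factor $\log k$ remains in Corollary 10. We also do not know whether an exact algorithm that never subtracts, apart from forming the distances $a_i$ and $b_j$, can be subquadratic.

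## A Proofs of Section 4

### A.1 Proofs of Section 4.1

**Proof of Lemma 1 (Dominant Monomial).** By Eq. (2), $N_i$ is a sum over at most $2^k$ lattice paths from $(1,1)$ to $(i,j)$, each with $k$ steps. From $(i',j')$, a step in the second coordinate has weight

$$\frac{a_{i'}}{a_{i'}+b_{j'}}=\frac{\min(1,a_{i'}/b_{j'})}{1+\min(a_{i'}/b_{j'},\,b_{j'}/a_{i'})}.$$

A step in the first coordinate has the same denominator on the right, and numerator $\min(1,b_{j'}/a_{i'})$. These denominators lie in $[1,2]$.

Let $M_\pi$ be the product of the numerators along a path $\pi$. The step from $l$ to $l+1$ in the second coordinate contributes at most $\min(1,a_i/b_l)$, because $a_{i'}\le a_i$. The first coordinate is similar, so $M_\pi\le M_i$.

One path attains equality. While $i'<i$ and $j'<j$, take a step with numerator 1. The remaining numerators are distinct factors of $M_i$, and all factors of $M_i$ are at most 1. This proves both inequalities.

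For a fixed ordering, each minimum above is a monomial in $q$. Since $M_\pi\le M_i$ on $(0,1)^{2k-1}$, the monomial $M_i$ divides $M_\pi$. Each path therefore contributes a continuous function on the closed cube to $N_i/M_i$. ∎

**Proof of Theorem 2 (Optimal FLOPs for Approximation).** We first prove part 1 for $E=1$.

*Step 1: Fix a path of the program.* Set $x=0$, $t_{-k}=-1$, and $t_l=l$ for $l\ge1$. The remaining inputs are $0<a_1<\dots<a_k<1$. In Lemma 1,

$$M_i=a_i^{k+1-i}/(k+1-i)!\qquad(1\le i\le k).\tag{5}$$

Choose $\omega_1>\dots>\omega_k>0$ linearly independent over $\mathbb Q$, and write $s^\omega y=(s^{\omega_1}y_1,\dots,s^{\omega_k}y_k)$. Every nonzero polynomial has a unique monomial of least $\omega$-weight. So every nonzero real rational function $f$ has an exponent $e\in\mathbb Z^k$ and a constant $c\ne0$ with

$$s^{-\langle e,\omega\rangle}f(s^\omega y)\longrightarrow c\,y^e\qquad(s\downarrow0),\tag{6}$$

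locally uniformly for $y\in(\mathbb C\setminus\{0\})^k$.

In particular, every rational function has constant sign at $a_i=s^{\omega_i}$ for small $s$. Since the tree is finite, these inputs eventually follow one path. Let it have $\mu$ nonscalar operations, and let $f_1,\dots,f_k$ be the rational functions that it outputs for $N_1,\dots,N_k$.

*Step 2: Find many solutions.* Along these inputs, $f_i/M_i$ lies between two positive constants. By Eq. (5) and the independence of the $\omega_i$, the limit in Eq. (6) for $f_i$ is $c_iy_i^{k+1-i}$.

The system $y_i^{k+1-i}=1$, $1\le i\le k$, has $k!$ complex solutions, all with nonsingular Jacobian. Such solutions persist under locally uniform convergence. Hence, for small $s$, the system

$$f_i(a)=c_is^{(k+1-i)\omega_i}\qquad(1\le i\le k)\tag{7}$$

has at least $k!$ isolated complex solutions. By Eq. (6) applied to the divisors on the path, no divisor vanishes at these solutions.

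*Step 3: Apply Bézout's theorem.* Introduce a variable $v$ for each nonscalar operation. It satisfies $v=\ell_1\ell_2$ or $v\ell_2=\ell_1$, where $\ell_1,\ell_2$ are affine in $a$ and the earlier variables. Eq. (7) becomes affine. We obtain $k+\mu$ equations in $k+\mu$ unknowns, with at most $2^\mu$ isolated solutions.

Where the divisors are nonzero, $a$ determines the new variables. Each solution from Step 2 thus gives an isolated solution of this system, and $2^\mu\ge k!$.

For $E$ instances, choose all $Ek$ exponents linearly independent. The limit system then has $(k!)^E$ solutions, and the same steps prove part 1.

*Step 4: Sharpness.* For each instance, compute the distances, sort them by comparisons, and compute $q$ and the prefix products of $(a_l)$ and $(b_l)$. This takes $O(k)$ FLOPs.

If $a_i\le b_j$, the second product in $M_i$ equals 1. Otherwise the first does. So $M_i$ is one power, with exponent at most $k$, times a quotient of two prefix products. Such a power takes at most $(1+o(1))\log_2k$ multiplications (Brauer 1939).

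By Lemma 1, the cube splits into finitely many boxes, on each of which every $N_i/M_i$ is within a factor $K$ of a constant. Find the box of $q$ by comparisons, and multiply each $M_i$ by its constant. ∎

### A.2 Proofs of Section 4.2

**Proof of Theorem 3 (Lower Bound for a Layer).** Fix all knots except the $k+2$ knots of the B-spline on each edge. This leaves $n=(k+2)E$ variables. The inputs following a given path form a semialgebraic set, so some path is followed on a nonempty open set. Let it have $\mu$ nonscalar operations.

By Eq. (1), the sum of its outputs is the rational function $F$ obtained by summing

$$(t_{k+1-\kappa}-t_{-\kappa})\sum_{i=-\kappa}^{0}\frac{(x-t_i)^k}{\prod_{l\ne i}(t_l-t_i)}$$

over the edges. For each edge, consider the hyperplanes $t_i=t_l$ with $-\kappa<i\le0<l\le\kappa$. Exactly one term of $F$ has a pole along each. Hence $F$ is unbounded near every point of these hyperplanes.

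They divide $\mathbb R^n$ into at least $(\kappa!)^{2E}$ regions. Indeed, on one edge there are $(\kappa!)^2$ orderings of these $2\kappa$ knots that start with a nonpositive index and alternate between nonpositive and positive indices. The signs of the differences $t_i-t_l$ distinguish these orderings.

Now run the arithmetic operations of the path on all of $\mathbb R^n$, ignoring the comparisons. The set $W$ on which no division by zero occurs is open and dense. Since $F$ is locally bounded on $W$, this set misses the hyperplanes. So $W$ has at least $(\kappa!)^{2E}$ connected components.

Encode each nonscalar multiplication by $v=\ell_1\ell_2$, and each nonscalar division by $v'\ell_2=1$ and $v=\ell_1v'$. Then $W$ is the projection of a real variety given by equations of degree at most 2 in $d\le n+2\mu$ variables. Such a variety has at most $2\cdot3^{d-1}$ components (Milnor 1964). Thus $3^{n+2\mu}\ge(\kappa!)^{2E}$, which is the claim. ∎

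**Proof of Theorem 4 (Matching Algorithm).** In the term of Eq. (1) belonging to $t_s$, write $t_{j+k+1}-t_j=(t_{j+k+1}-t_s)-(t_j-t_s)$. This gives $N_i=S_i-S_{i-1}$, where

$$S_i=\sum_{s=1}^{i}\frac{a_s^k}{\prod_{l\le i,\,l\ne s}(a_s-a_l)\prod_{l\le k+1-i}(a_s+b_l)}.$$

Here $S_0=0$. Also $S_{k+1}=1$, as it is a $k$-th divided difference of $y^k$. Define

$$w_s=\frac{a_s^k}{\prod_{l\le k,\,l\ne s}(a_s-a_l)\prod_{l\le k}(a_s+b_l)},\qquad \mathcal L(f)=\sum_{s=1}^kw_sf(a_s).$$

For an interval of indices $I\subseteq\{1,\dots,k\}$, let

$$\psi_I(y)=\prod_{1\le l<\min I}(y+b_{k+1-l})\prod_{\max I<l\le k}(y-a_l).$$

Cancelling common factors shows that $S_i=\mathcal L(\psi_{\{i\}})$ for $1\le i\le k$.

We use standard bounds (Bürgisser, Clausen, and Shokrollahi 1997, Chapters 2 and 3). Polynomial multiplication and power series division in degree $d$ take $O(d\log d)$ FLOPs, of which $O(d)$ are nonscalar. Product trees, sums of $d$ simple fractions, and evaluation at $d$ points take one more factor $\log d$ in both counts.

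Within the claimed budget, we can therefore compute all $w_s$. We can also compute $\mathcal L(y^e)$ for $0\le e<k$, since these are the first coefficients of $\sum_sw_s/(1-a_sT)$.

Halve $\{1,\dots,k\}$ recursively. Working upward, compute $\prod_{l\in I}(y-a_l)$ and $\prod_{l\in I}(y+b_{k+1-l})$ at every node $I$. Working downward, compute $\mathcal L(y^e\psi_I)$ for $0\le e<|I|$. These numbers are known at the root, where $\psi_I=1$.

For a child $I'$, the quotient $\psi_{I'}/\psi_I$ is one of the two polynomials stored at its sibling, and has degree $|I|-|I'|$. So the numbers at $I'$ follow from those at $I$ by one convolution of length $O(|I|)$. Each of the $O(\log k)$ levels takes $O(k\log k)$ FLOPs, with $O(k)$ nonscalar. The leaves give the $S_i$.

We divide only by products of knot differences and by constants, so the algorithm also applies at $x=t_0$. ∎

### A.3 Proofs of Section 4.3

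**Proof of Lemma 5 (Principal Root).** Let $d_-$ and $d_+$ be the distances from $\theta$ to the ends of $J$, so that $d_-+d_+=1$. The equation $\sum_p(\theta-p)^{-1}=0$ gives $1/d_-\le(k+1)/d_+$ and the symmetric inequality. Hence $d_\pm\ge1/(k+2)$ and $8\le\sum_p(\theta-p)^{-2}\le(k+2)^3$. This proves (a).

*Step 1: The root near $\theta$.* Using principal logarithms, define

$$g(z)=\sum_p\operatorname{Log}\frac{z-p}{\theta-p}\qquad\text{on }\Omega=(\mathbb C\setminus\mathbb R)\cup J.$$

Then $e^g=1+Q$. On $\mathbb H$, the derivative $g'=\sum_p(z-p)^{-1}$ has negative imaginary part. Its mean over any segment is therefore nonzero, and $g$ is injective on $\mathbb H$.

The numbers $v_p=\rho/(\theta-p)$ satisfy $\sum v_p=0$ and $\sum v_p^2=2$. Expanding the logarithms gives, for $|\zeta|\le1/2$,

$$g(\theta+\rho\zeta)=-\zeta^2+O(|\zeta|^3),\qquad Q(\theta+\rho\zeta)=-\zeta^2+O(|\zeta|^3).\tag{8}$$

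Apply Rouché's theorem on the circle $|\zeta-\mathrm i\sqrt\nu|=C\nu$, for a large constant $C$ and small $\nu>0$. It shows that $g(z)=\log(1+\nu)$ has a solution $z=\theta+\rho(\mathrm i\sqrt\nu+O(\nu))$ in $\mathbb H$.

*Step 2: Continuation.* Let $T=\{w:|\operatorname{Im}w|<\pi\}\setminus(-\infty,0]$. The set $g(\mathbb H)\cap T$ is open, and it is nonempty by Step 1. We show that it is closed in $T$.

Suppose $g(z_m)\to w\in T$ with $z_m\in\mathbb H$. Since $\operatorname{Re}g(z_m)$ is bounded, a subsequence converges to a finite point $z$ that is not a zero of $P$. If $z\in J$, then $w\le0$. If $z$ is real and outside $J$, then $\operatorname{Im}w$ is a nonzero multiple of $\pi$. Both are impossible, so $z\in\mathbb H$.

As $T$ is connected, $T\subseteq g(\mathbb H)$. Define $Z(\nu)=(g|_{\mathbb H})^{-1}(\operatorname{Log}(1+\nu))$. Part (b) follows from Step 1, since $Z'=1/Q'(Z)$ and $\rho Q'(\theta+\rho\zeta)=-2\zeta+O(|\zeta|^2)$ near 0.

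*Step 3: Distortion.* Let $f$ be injective and holomorphic on a disc of radius $r$ about $w$. The theorems of Bieberbach and Koebe state that $|f''(w)/f'(w)|\le4/r$, and that the image contains the disc of radius $r|f'(w)|/4$ about $f(w)$ (Duren 1983, Chapter 2). Applying them to $Z$ with $w=r=\nu$ proves (c). ∎

**Proof of Theorem 6 (Positive Representation).**

*Step 1: An integral formula.* The zeros of $P$ to the left of $J$ correspond to the knots $t_i<x$. At such a zero, $\alpha/P$ has residue $(x-t_i)^k/\prod_{l\ne i}(t_l-t_i)$. Since $\deg P\ge2$, Eq. (1) and symmetry under conjugation give

$$\frac{B_{j,k,t}(x)}{\alpha(t_{j+k+1}-t_j)}=\frac1{2\pi\mathrm i}\int_{\theta-\mathrm i\infty}^{\theta+\mathrm i\infty}\frac{dz}{P(z)}=\frac1\pi\operatorname{Im}\int_\theta^{\theta+\mathrm i\infty}\frac{dz}{P(z)}.$$

The curve $Z(\nu)$, $\nu>0$, runs in $\mathbb H$ from $\theta$ to infinity. The function $1/P$ is holomorphic on the simply connected domain $\Omega$ and decays at least quadratically. We may thus move the last integral to this curve, on which $P=(1+\nu)P(\theta)$. Since $Z(\nu)/\nu\to0$ at infinity, integration by parts gives

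$$B_{j,k,t}(x)=\frac{\alpha(t_{j+k+1}-t_j)}{\pi P(\theta)}\int_0^\infty\frac{\operatorname{Im}Z(\nu)}{(1+\nu)^2}\,d\nu.\tag{9}$$

*Step 2: Uniform bounds on the integrand.* The function $\operatorname{Im}Z(w^2)$ is positive and harmonic for $\operatorname{Re}w>0$. By its Herglotz representation, there are $c_0\ge0$ and a nonnegative measure $\eta$ such that, for $\nu>0$,

$$\operatorname{Im}Z(\nu)=V(\nu):=\sqrt\nu\,\Bigl(c_0+\int_{\mathbb R}\frac{d\eta(y)}{\nu+y^2}\Bigr).$$

The function $V$ is holomorphic for $\operatorname{Re}\nu>0$. There $|\nu+y^2|\ge\min(1,|\nu|)(1+y^2)/\sqrt2$, so

$$|V(\nu)|\le\sqrt2\,V(1)\max(|\nu|^{1/2},|\nu|^{-1/2}).$$

Also $V(\nu)\ge\sqrt\nu\,V(1)$ on $(0,1]$. Hence the integral in Eq. (9) is at least $V(1)/6$.

*Step 3: Quadrature.* That integral equals $\int_{\mathbb R}f$, where $f(s)=e^sV(e^s)/(1+e^s)^2$. In the strip $|\operatorname{Im}s|<\pi/2$, the function $f$ is holomorphic and

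$$|f(s)|\le\sqrt2\,V(1)e^{-|\operatorname{Re}s|/2}.$$

We use Theorem 5.1 of Trefethen and Weideman (2014). If $f$ is holomorphic and decays uniformly in a strip of half-width $a$, with $L^1$ norm at most $A$ on each horizontal line, then

$$\Bigl|h\sum_{m\in\mathbb Z}f(mh)-\int_{\mathbb R}f\Bigr|\le\frac{2A}{e^{2\pi a/h}-1}.$$

Here the error is $O(V(1)e^{-\pi^2/h})$. The terms with $|m|>R$ contribute $O(V(1)e^{-Rh/2})$. Dividing by the lower bound $V(1)/6$ proves Eq. (4). ∎

### A.4 Proofs of Section 4.4

**Proof of Lemma 7 (Fast Products).** We have $P(0)=1$. For $z\ne0$, write

$$P(z)=(\alpha z)^{k+2}\prod_l\xi_l,\qquad \xi_l=\frac1{\alpha z}+(x-t_l).$$

The assumption on $z$ says that $|\xi_l|\ge\delta|x-t_l|$. Both summands of $\xi_l$ thus have modulus at most $2|\xi_l|/\delta$. So any one $\xi_l$ can be computed to relative error $O(u/\delta)$.

*Step 1: Reduction to blocks.* Bisect on the signs of the computed $\operatorname{Re}\xi_l$. This splits the index range into two parts, possibly empty. The computed real part is nonnegative at the end of the first part and negative at the start of the second. Adding a positive real number does not increase $|\arg\xi|$. Hence $\xi_l$ on the first part, and $-\xi_l$ on the second, have argument at most $\pi/2+O(u/\delta)$ in absolute value.

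Split each part into $O(\log n)$ dyadic blocks of indices. On a block of the first part with last index $e$, we have $\xi_l=\xi_e+(t_e-t_l)$. On a block of the second part with first index $e$, we have $-\xi_l=-\xi_e+(t_l-t_e)$. Up to sign, each block product therefore has the form

$$\prod_l(\xi+d_l),\qquad d_l\ge0,\quad|\arg\xi|\le2\pi/3,$$

where the offsets $d_l$ depend only on the knots. In this sector,

$$|\xi+d|\ge(|\xi|+d)/2\qquad(d\ge0).\tag{10}$$

Rounding $\xi$ and the offsets thus changes each factor by a relative amount $O(u/\delta)$. We treat the rounded values as exact from now on.

*Step 2: Preprocessing.* For each dyadic block and each of its two ends, sort the offsets and store their suffix products. Group the positive offsets greedily. The least remaining offset $d$ is the *leader* of the group of offsets in $[d,6d/5]$. For each group, store its position, its size $s_0$, and the sums

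$$s_r=\sum_l(d_l/d-1)^r\qquad(1\le r\le C_1\Lambda),$$

where $C_1$ is a large constant. The block sizes add up to $O(n\log n)$, so this takes $O(n\Lambda^2)$ operations.

*Step 3: A block product.* Put $\gamma=c\delta/n$ for a small constant $c$. For the zero offset and the groups with leader below $\gamma|\xi|$, replace each factor by $\xi$. For the groups with leader above $|\xi|/\gamma$, replace each factor by $d_l$. Each replacement has relative error $O(\gamma)$. Two binary searches, one power and one stored product handle all these factors.

The leaders grow geometrically, so $O(\Lambda)$ groups remain. For such a group, put $v=d/(\xi+d)$. Then $|v|\le2$ by Eq. (10), and

$$\prod_l(\xi+d_l)=(\xi+d)^{s_0}\exp\Bigl(-\sum_{r\ge1}\frac{s_r(-v)^r}{r}\Bigr),\qquad|s_rv^r|\le s_02^{-r}.$$

Truncating at $C_1\Lambda$ terms changes the exponents of all groups by at most $n2^{1-C_1\Lambda}$ in total. Each exponent has modulus at most $n$. We exponentiate it by dividing by $2^{\lceil\log_2n\rceil}$, summing $O(\Lambda)$ Taylor terms, and squaring repeatedly. A group thus takes $O(\Lambda)$ operations, a block $O(\Lambda^2)$, and $P(z)$ takes $O(\Lambda^3)$.

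*Step 4: Rounding.* The sums $s_r$ have nonnegative terms, and the terms of each exponent have total modulus at most $n$. So the exponents have absolute rounding error $(n\Lambda)^{O(1)}u$. The Taylor sums have arguments of modulus $O(1)$. The remaining operations are sums covered by Eq. (10), products, quotients, and powers with exponent $O(n)$. Together with Step 1, the relative rounding error is $(n\Lambda)^{O(1)}u/\delta$. For suitable $c$, $C_1$ and $C$, the total error is at most $\delta$. ∎

**Proof of Theorem 8 (Stable Evaluation in Polylogarithmic Time).** Return 0 unless $t_j<x<t_{j+k+1}$. After dividing $\epsilon$ by a constant, we may assume that it is sufficiently small and aim for error $O(\epsilon)$.

Put $\ell=\lceil\ln(1/\epsilon)\rceil$, $h=1/\ell$ and $R=2\ell^2$. Then Eq. (4) has relative error $O(\epsilon)$, and its nodes lie in $[e^{-2\ell},e^{2\ell}]$. The nodes, the weights and $\pi$ are computed once, using series, in $O(L^2)$ operations.

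By Lemma 5 and $|Z(\nu)-\theta|\le\int_0^\nu D(v)\,dv/v$, there is a power of two $H=(n/\epsilon)^{O(1)}$, depending only on $n$ and $\epsilon$, such that at every node

$$n^3,\quad\epsilon^{-1},\quad\nu^{\pm1},\quad D(\nu)^{\pm1},\quad|Z(\nu)|\quad\le\ H.$$

Set $s=H^{-4}$ and $\delta=s^4$, and preprocess as in Lemma 7, so that $\Lambda=O(L)$. We take $C$ large enough for that lemma and for $u\le\delta^2$. A *call* is one evaluation of $P$.

*Step 1: The maximizer.* Run ternary search on $J$, with length $1/(2n)$ removed from each end. By Lemma 5(a), this interval contains $\theta$, and its points satisfy the assumption of Lemma 7.

Let the test points be $z_1<z_2$, with $z_2-z_1\ge s^2$. If $\theta\le z_1$, then $-(\log P)''\ge8$ gives

$$\log P(z_1)-\log P(z_2)\ge4s^4=4\delta.$$

The computed values are then in the correct order. The case $\theta\ge z_2$ is symmetric. So discarding the outer third next to the smaller computed value never discards $\theta$.

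After $O(L)$ calls, we have $\hat\theta=\theta+O(s^2)$. By Eq. (8) and $\rho^{-2}\le H$, a call at $\hat\theta$ gives $P(\theta)$ to relative error $O(H\delta)$. Any further call therefore gives

$$Q(z)\quad\text{to absolute error}\quad O\bigl(H\delta(1+|Q(z)|)\bigr).\tag{11}$$

*Step 2: The first node.* By Eq. (8),

$$Q(\hat\theta+\mathrm is)=s^2\rho^{-2}(1+O(s/\rho)).$$

This point satisfies the assumption of Lemma 7. One call and a square root, found by bisection in $O(L)$ operations, give $\hat\rho=\rho(1+O(Hs))$. The first node is $\nu=e^{-2\ell}\le\epsilon^2$. By Lemma 5(b), the point $\hat\theta+\mathrm i\hat\rho\sqrt\nu$ is within $O(\epsilon)D(\nu)$ of $Z(\nu)$.

*Step 3: Refinement at a node.* At a node $\nu$, iterate

$$z\leftarrow z-s\,\frac{Q(z)-\nu}{Q(z+s)-Q(z)}.$$

To analyze this, write $z=Z(\nu)+\nu Z'(\nu)y$ and $F(y)=(Q(z)-\nu)/\nu$. Then $F(0)=0$ and $F'(0)=1$. Lemma 5(c) gives $|F|<1$ for $|y|<1/4$. By Cauchy's estimates,

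$$F(y)=y+O(|y|^2),\qquad F'(y)=1+O(|y|)\qquad(|y|\le1/8).$$

For such $y$, we have $\operatorname{Im}z\ge1/(8H)$ and $|z|\le2H$, so Lemma 7 applies. By Eq. (11), a call gives $F(y)$ to absolute error $O(H^2\delta)$. Rounding $z$ changes $y$ by $O(H^2u)$, which is smaller.

The shift by $s$ moves $y$ by a distance between $s/H$ and $sH$. For $|y|\le1/16$, the computed difference quotient of $F$ is therefore

$$1+O(|y|+sH+H^3\delta/s)=1+O(|y|+\epsilon).$$

One iteration thus replaces $y$ by $O(|y|^2+\epsilon|y|+\epsilon^2)$. Hence there is an absolute constant $y_0\le1/16$ such that $|y|\le y_0$ implies

$$|y_{\mathrm{new}}|\le\max(|y|/2,\epsilon).$$

From such a start, $O(\ell)$ iterations give $|y|\le\epsilon$.

*Step 4: The next node.* Lemma 5(c) gives $D(e^h\nu)\asymp D(\nu)$ and $|Z(e^h\nu)-Z(\nu)|=O(h)D(\nu)$. The result at one node therefore has $|y|=O(h+\epsilon)\le y_0$ at the next node. Starting from Step 2, we obtain every $Z(\nu_m)$ to absolute error $\epsilon D(\nu_m)$.

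By Lemma 5(c), $\operatorname{Im}Z(\nu_m)\ge D(\nu_m)/4$. So every term of Eq. (4) has relative error $O(\epsilon)$. The terms are positive, and their sum has relative error $O(\epsilon)$ as well. The prefactor has the same accuracy by Step 1.

There are $O(L+\ell^3)$ calls, each taking $O(L^3)$ operations. This proves the theorem. ∎
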